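# A short proof of the stability criterion for two timescale stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lakshminarayanan and Bhatnagar (2017) gave conditions on two limiting ordinary differential equations (ODEs) under which the iterates of a two timescale stochastic approximation scheme are almost surely bounded. We give a short, self-contained proof under the same conditions. If the running maximum of the iterates diverges, Kronecker's lemma makes the entire accumulated noise negligible relative to it. One deterministic compactness argument, applied on each timescale, then shows that the iterates are negligible relative to their own running maximum, which is impossible.

*Keywords:* Two timescale stochastic approximation; Stability of iterates; Limiting ODE; Kronecker's lemma; Reinforcement learning

## 1. Introduction

A learning algorithm often has to improve a parameter while it is still estimating how well that parameter performs. An actor-critic method, for example, changes a policy while the value of the policy is being learnt. The two tasks can run together if the estimate moves much faster than the parameter. This leads to the two timescale stochastic approximation (SA) scheme of Borkar (1997):

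$$x_{n+1}=x_n+a(n)\,[h(x_n,y_n)+M^{(1)}_{n+1}], \tag{1a}$$

$$y_{n+1}=y_n+b(n)\,[g(x_n,y_n)+M^{(2)}_{n+1}]. \tag{1b}$$

Here $x_n\in\mathbf R^{d_1}$ is the *faster* iterate, $y_n\in\mathbf R^{d_2}$ is the *slower* iterate, the $M^{(i)}_n$ are noise terms, and $b(n)/a(n)\to0$. We write $z_n=(x_n,y_n)$.

The classical convergence theorems for (1) assume *stability*, that is, $\sup_n\|z_n\|<\infty$ almost surely (a.s.). Lakshminarayanan and Bhatnagar (2017), cited below as LB, gave a criterion for stability in terms of the behavior of $h$ and $g$ at infinity. This paper gives a simpler proof of their theorem.

Section 2 reviews the existing arguments, and Section 3 states the assumptions and describes ours. Sections 4, 5.1 and 5.2 contain the complete proof of stability (Theorem 5). Section 5.3 recovers a companion bound of LB, which our stability proof does not need. Section 6 gives an illustration and Section 7 concludes.

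## 2. Overview of the ODE method

**Convergence analysis:** A recursion $w_{n+1}=w_n+\alpha(n)[f(w_n)+M_{n+1}]$ is a perturbed Euler scheme for $\dot w=f(w)$. If the iterates are bounded, time shifts of their interpolation have subsequences converging to solutions of this ODE (Kushner & Clark, 1978). In particular, every limit point of the iterates lies on a bounded solution that extends to the infinite past (see also Benaïm, 1996).

**Stability analysis:** Borkar and Meyn (2000) prove boundedness using the field $f_\infty(w)=\lim_{c\to\infty}f(cw)/c$. They cut time into blocks and rescale the iterate at the start of each block. Moment and Gronwall estimates show that the rescaled iterates follow an ODE through the block. If the origin is globally asymptotically stable for $f_\infty$, large iterates therefore shrink from one block to the next.

LB carry out this construction on both timescales. They link the two systems of blocks through a series of lemmas on ODEs with an external input, and refer to Borkar (2008) for the estimates within a block. Deb, Ganesh, and Bhatnagar (2021) extend the construction to any number of timescales. Mahadevan, Chen, Liu, and Zhang (2026) extend it to Markovian noise, which we do not consider. They observe that it suffices to control the faster iterate by the running maximum of the slower one. Their proof retains the two systems of blocks and the lemmas on external inputs.

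Vidyasagar (2026) uses Lyapunov functions and the Robbins–Siegmund theorem instead. His hypotheses imply exponential stability of the faster ODE, uniformly in the slower variable, so his result does not cover that of LB. For example, $h(x,y)=-x^3/(x^2+y^2)$, with $h(0,0)=0$, and $g(x,y)=-y$ satisfy the assumptions below, but the faster ODE is not exponentially stable when $y\ne0$.

## 3. Assumptions and contributions

Norms are Euclidean. An equilibrium is *globally asymptotically stable* (g.a.s.) if it is Lyapunov stable and attracts every solution. The assumptions are those of LB.

**A1** The maps $h:\mathbf R^{d_1+d_2}\to\mathbf R^{d_1}$ and $g:\mathbf R^{d_1+d_2}\to\mathbf R^{d_2}$ are Lipschitz.

**A2** Let $\mathcal F_n$ be generated by the iterates and the noise up to time $n$. For $i=1,2$ and a constant $K$,
$$\mathbf E[M^{(i)}_{n+1}\mid\mathcal F_n]=0,\qquad \mathbf E[\|M^{(i)}_{n+1}\|^2\mid\mathcal F_n]\le K(1+\|z_n\|^2).$$

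**A3** The step-sizes are positive numbers with $\sum_n a(n)=\sum_n b(n)=\infty$, $\sum_n(a(n)^2+b(n)^2)<\infty$ and $b(n)/a(n)\to0$.

**A4** As $c\to\infty$, $h_c(z):=h(cz)/c$ converges to a map $h_\infty$ uniformly on compact sets. For each $y$, the ODE $\dot x=h_\infty(x,y)$ has a g.a.s. equilibrium $\lambda_\infty(y)$. The map $\lambda_\infty$ is Lipschitz and $\lambda_\infty(0)=0$.

**A5** As $c\to\infty$, $g_c(y):=g(c\lambda_\infty(y),cy)/c$ converges to a map $g_\infty$ uniformly on compact sets. The origin is a g.a.s. equilibrium of $\dot y=g_\infty(y)$.

The main theorem of LB, their Theorem 10(iv), states that A1–A5 imply stability. Our proof measures everything against the single scale $R_n=1+\max_{k\le n}\|z_k\|$. Assuming $R_n\to\infty$, we show in turn that

$$\text{accumulated noise}=o(R_n),\qquad x_n-\lambda_\infty(y_n)=o(R_n),\qquad y_n=o(R_n).$$

The last two statements contradict the definition of $R_n$.

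Two observations account for the brevity. First, the noise can be removed from both recursions at once, before either timescale is examined. Second, we look *backward* from time $n$. After division by $R_n$, the whole past lies in the unit ball, so no growth estimate is needed. Any limit of these rescaled pasts solves the limiting ODE and is bounded on $(-\infty,0]$, so it sits exactly at the equilibrium. This removes the blocks, the moment and tracking estimates within them, and the lemmas on time-varying inputs.

The ingredients have precedents. The limiting ODE is due to Borkar and Meyn (2000), and viewing (1b) as a perturbation of $\dot y=0$ is due to Borkar (1997). Nondecreasing scales appear in LB, in Redder, Ramaswamy, and Karl (2023), and in Mahadevan et al. (2026), whose use of the running maximum is closest to ours. Tsitsiklis (1994) normalizes the noise by an increasing bound on the iterates. Lemma 2 below is a rescaled form of the Kushner–Clark compactness argument, and Lemma 3 is the usual proof of the martingale strong law. Rescaling at a maximum and then classifying the bounded limits is the blow-up method of partial differential equations (Gidas & Spruck, 1981). Our contribution is the way these are combined.

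## 4. Results on ODEs in backward time

This section is deterministic. We use the following terms.

**D1** A map $f$ is *homogeneous* if $f(cw)=cf(w)$ for all $c>0$ and all $w$.

**D2** For vectors $p_n$ and numbers $R_n>0$, we write $p_n=O(R_n)$ if $p_n/R_n$ is bounded, and $p_n=o(R_n)$ if $p_n/R_n\to0$.

The first lemma identifies the solutions that have a bounded past.

**Lemma 1.** *Let $f$ be Lipschitz and let $w^*$ be a g.a.s. equilibrium of $\dot w=f(w)$. If $W$ is a bounded solution on $(-\infty,0]$, then $W(0)=w^*$.*

**Proof.** Choose $t_j\to\infty$ such that $W(-t_j)$ converges, say to $q$. Given $\epsilon>0$, choose an open ball $N$ around $w^*$ such that solutions starting in $N$ remain within $\epsilon$ of $w^*$. The solution starting at $q$ is in $N$ at some time $T\geq 0$. By continuous dependence on the initial condition, $W(T-t_j)\in N$ for some $j$ with $t_j>T$. Hence $\|W(0)-w^*\|\le\epsilon$. ∎

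The second lemma produces such solutions from a recursion.

**Lemma 2.** *Let $f:\mathbf R^d\to\mathbf R^d$ be continuous and homogeneous. Let $\alpha(n)>0$, $\alpha(n)\to0$, $\sum_n\alpha(n)=\infty$, and let $R_n>0$ be nondecreasing. Suppose that*
$$w_{n+1}=w_n+\alpha(n)[f(w_n)+e_n],\qquad w_n=O(R_n),\qquad e_n=o(R_n).$$
*Then every limit point of $w_n/R_n$ equals $W(0)$ for some bounded solution $W$ of $\dot w=f(w)$ on $(-\infty,0]$.*

**Proof.** Put $t(n)=\sum_{k<n}\alpha(k)$. Let $W_n$ be the piecewise linear function on $[-t(n),0]$ with
$$W_n(t(k)-t(n))=w_k/R_n,\qquad 0\le k\le n.$$
By homogeneity, its slope on the $k$th piece is $f(w_k/R_n)+e_k/R_n$. Since $R_k\le R_n$, the functions $W_n$ and their slopes are bounded by a constant $B$ independent of $n$. For $s$ in the $k$th piece,
$$\|W_n(s)-w_k/R_n\|\le B\alpha(k),\qquad \|e_k\|/R_n\le\|e_k\|/R_k. \tag{2}$$

Fix $T>0$. The least index $k$ of a piece meeting $[-T,0]$ tends to infinity with $n$, because $t(k+1)\ge t(n)-T$. So (2) and the uniform continuity of $f$ on bounded sets give
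$$W_n(0)-W_n(-T)-\int_{-T}^0 f(W_n(s))\,ds\longrightarrow0. \tag{3}$$

Now take a subsequence along which $W_n(0)=w_n/R_n$ converges to the given limit point. By the Arzelà–Ascoli theorem and a diagonal argument, a further subsequence converges uniformly on compact subsets of $(-\infty,0]$ to a function $W$ bounded by $B$. Passing to the limit in (3), for every $T$, shows that $W$ solves the ODE. ∎

## 5. Main results

We first note that $h_\infty$, $\lambda_\infty$ and $g_\infty$ are Lipschitz and homogeneous. For $h_\infty$, this holds because every $h_c$ has the Lipschitz constant of $h$, and $h_c(sz)=s\,h_{cs}(z)$ for $s>0$. It follows that $h_\infty(s\lambda_\infty(y),sy)=0$, so $\lambda_\infty(sy)=s\lambda_\infty(y)$ by uniqueness of the equilibrium. Consequently $g_c(y)=G(cy)/c$ for the Lipschitz map $G(y)=g(\lambda_\infty(y),y)$, and the argument for $h_\infty$ applies to $g_\infty$.

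The next lemma is the only probabilistic step.

**Lemma 3.** *Let $R_n\ge1$ be nondecreasing and adapted to $\{\mathcal F_n\}$. Let $\{\xi_n\}$ be martingale differences with $\mathbf E[\|\xi_{n+1}\|^2\mid\mathcal F_n]\le\beta(n)R_n^2$, where the $\beta(n)$ are summable constants. Then $\sum_{k=1}^n\xi_k=o(R_n)$ a.s. on the event $\{R_n\to\infty\}$.*

**Proof.** The martingale $\sum_{k<n}\xi_{k+1}/R_k$ has second moment at most $\sum_k\beta(k)$, so it converges a.s. Kronecker's lemma states that if $\sum_kc_k$ converges and $0<R_k\uparrow\infty$, then $\sum_{k<n}R_kc_k=o(R_{n-1})$. (For both facts, see Williams, 1991, Chapter 12.) Apply it on each sample path with $c_k=\xi_{k+1}/R_k$, and use $R_{n-1}\le R_n$. ∎

For the scheme (1), we define the following.

**D3** $R_n=1+\max_{k\le n}\|z_k\|$ and $\xi_{n+1}=\big(a(n)M^{(1)}_{n+1},\,b(n)M^{(2)}_{n+1}\big)$.

**D4** $w_n=(u_n,v_n)=z_n-\sum_{k=1}^n\xi_k$.

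Then (1) becomes
$$u_{n+1}=u_n+a(n)h(z_n),\qquad v_{n+1}=v_n+b(n)g(z_n). \tag{4}$$
By A2 and A3, Lemma 3 applies with $\beta(n)=K(a(n)^2+b(n)^2)$. Thus, a.s. on $\{R_n\to\infty\}$,
$$w_n=z_n+o(R_n). \tag{5}$$
In particular, $w_n=O(R_n)$, and $w_n/R_n$ and $z_n/R_n$ have the same limit points.

### 5.1. Faster timescale analysis

On the scale $R_n$, the faster iterate is asymptotically at equilibrium.

**Theorem 4.** *Under A1–A4, $x_n-\lambda_\infty(y_n)=o(R_n)$ a.s. on $\{R_n\to\infty\}$.*

**Proof.** Fix a sample path on which $R_n\to\infty$ and (5) holds. Since $z_n/R_n$ lies in the unit ball, A4 and then (5) give
$$h(z_n)=R_nh_{R_n}(z_n/R_n)=h_\infty(z_n)+o(R_n)=h_\infty(w_n)+o(R_n).$$
Also $g(z_n)=O(R_n)$ and $b(n)/a(n)\to0$. Hence (4) reads
$$w_{n+1}=w_n+a(n)\big[(h_\infty(w_n),0)+o(R_n)\big].$$

By Lemma 2, every limit point $(x^*,y^*)$ of $z_n/R_n$ is the value at time $0$ of a bounded solution on $(-\infty,0]$ of
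$$\dot x=h_\infty(x,y),\qquad\dot y=0.$$
Along this solution $y\equiv y^*$, so Lemma 1 gives $x^*=\lambda_\infty(y^*)$. The continuous map $(x,y)\mapsto x-\lambda_\infty(y)$ therefore vanishes at every limit point of the bounded sequence $z_n/R_n$. Thus
$$\frac{x_n-\lambda_\infty(y_n)}{R_n}=\frac{x_n}{R_n}-\lambda_\infty\Big(\frac{y_n}{R_n}\Big)\longrightarrow0.\qquad ∎$$

### 5.2. Slower timescale analysis

The same two lemmas, now with step-sizes $b(n)$, give the stability criterion.

**Theorem 5** (LB, Theorem 10(iv)). *Under A1–A5, $\sup_n\|x_n\|<\infty$ and $\sup_n\|y_n\|<\infty$ a.s.*

**Proof.** Otherwise there is a sample path on which $R_n\to\infty$ and both (5) and the conclusion of Theorem 4 hold. On this path, Theorem 4, A5 and (5) give
$$\begin{aligned}
g(z_n)&=g(\lambda_\infty(y_n),y_n)+o(R_n)\\
&=R_ng_{R_n}(y_n/R_n)+o(R_n)\\
&=g_\infty(y_n)+o(R_n)=g_\infty(v_n)+o(R_n).
\end{aligned}$$
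Hence
$$v_{n+1}=v_n+b(n)[g_\infty(v_n)+o(R_n)].$$

By Lemmas 2 and 1, the only limit point of the bounded sequence $v_n/R_n$ is $0$. So $y_n=o(R_n)$ by (5), and then $x_n=o(R_n)$ by Theorem 4. But $R_n\to\infty$ forces $\|z_n\|=R_n-1$ for infinitely many $n$. This is a contradiction. ∎

**Remark.** A2 and the square summability of the step-sizes were used only to obtain (5) and $a(n)\to0$. Theorem 5 therefore holds for any noise satisfying (5) a.s. on $\{R_n\to\infty\}$, with square summability replaced by $a(n)\to0$.

### 5.3. A bound that does not require A5

On the way to stability, LB state a bound on the faster iterate in terms of the *current* slower iterate. We did not need it, but it is informative when A5 fails, and it follows from the same lemmas. We inflate the iterates at a rate between the two timescales. The faster dynamics do not notice the inflation, while the slower component becomes essentially increasing in norm.

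**Theorem 6** (LB, Theorem 7(iii)). *Under A1–A4, there is an a.s. finite random variable $K^*$ such that $\|x_n\|\le K^*(1+\|y_n\|)$ for all $n$.*

**Proof.** Let $\gamma(n)=\sqrt{a(n)b(n)}$, so that $b(n)/\gamma(n)\to0$ and $\gamma(n)/a(n)\to0$. Put $P_n=\prod_{k<n}(1+\gamma(k))$ and
$$X_n=P_nx_n,\qquad Y_n=P_n\,(y_n,1),\qquad Z_n=(X_n,Y_n),\qquad Q_n=\max_{k\le n}\|Z_k\|.$$
Then $Q_n\ge P_n\to\infty$, since $\sum_n\gamma(n)=\infty$. Define $H(z,s)=|s|\,h(z/|s|)$ for real $s\ne0$, and $H(z,0)=h_\infty(z)$. The map $H$ is homogeneous, is continuous by A4, and satisfies $H(Z_n)=P_nh(z_n)$. By (1),
$$Z_{n+1}=(1+\gamma(n))\Big[Z_n+\big(a(n)H(Z_n),\ b(n)P_ng(z_n),\ 0\big)\Big]+P_{n+1}(\xi_{n+1},0).$$

The last term has conditional second moment at most $K(1+\gamma(n))^2(a(n)^2+b(n)^2)Q_n^2$. By Lemma 3, a.s.,
$$(U_n,V_n):=Z_n-\sum_{k=1}^nP_k(\xi_k,0)=(X_n,Y_n)+o(Q_n).$$
Fix such a sample path. Both $H(Z_n)$ and $P_ng(z_n)$ are $O(Q_n)$. Also $H(Z_n)=H(U_n,V_n)+o(Q_n)$, by homogeneity and uniform continuity on bounded sets. Hence
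$$U_{n+1}=U_n+a(n)[H(U_n,V_n)+o(Q_n)], \tag{6a}$$
$$V_{n+1}=V_n+\gamma(n)[V_n+o(Q_n)]. \tag{6b}$$
The increment in (6b) is $a(n)\,o(Q_n)$, so Lemma 2 applies with $f=(H,0)$ and step-sizes $a(n)$. Together with Lemma 1 for $\dot x=h_\infty(x,0)$, it shows that any limit point of $(U_n,V_n)/Q_n$ of the form $(U,0)$ has $U=0$.

Call $n$ a *record* if $\|Z_n\|=Q_n$. There are infinitely many records, and limit points of $(U_n,V_n)/Q_n$ along records have norm one. By compactness, there is therefore $\kappa>0$ such that
$$\|V_n\|\ge\kappa Q_n \tag{7}$$
at all large records. If (7) holds at a sufficiently large $n$, then (6b) gives $\|V_{n+1}\|\ge\|V_n\|$. Either $Q_{n+1}=Q_n$ or $n+1$ is a record, and in both cases (7) holds at $n+1$. By induction, (7) holds for all large $n$.

Thus eventually $\|Y_n\|\ge\kappa Q_n/2\ge\kappa\|X_n\|/2$. Dividing by $P_n$ gives $\|x_n\|\le(2/\kappa)(1+\|y_n\|)$. Enlarging the constant covers the finitely many remaining indices. ∎

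**Remark.** In general $K^*$ must depend on the sample path, since $x_1$ can be Gaussian while $y_1=0$. The other parts of Theorems 7 and 10 of LB are intermediate statements about their blocks, and have no role here.

## 6. An application in reinforcement learning

We illustrate the criterion with a familiar example, temporal difference learning with gradient correction (Sutton et al., 2009). See Mahadevan et al. (2026) for its analysis with Markovian samples.

Let $(\phi_n,\phi_n',r_n)$ be bounded i.i.d. triples consisting of the current features, the next features and the reward. Let $\rho\in[0,1)$ be the discount factor and put $\delta_n=r_n+(\rho\phi_n'-\phi_n)^\top y_n$. From a fixed initial point, the algorithm is
$$x_{n+1}=x_n+a(n)(\delta_n-\phi_n^\top x_n)\phi_n,\qquad y_{n+1}=y_n+b(n)(\delta_n\phi_n-\rho\,\phi_n'\phi_n^\top x_n).$$

**Proposition 7.** *If A3 holds and the matrices $C=\mathbf E[\phi_0\phi_0^\top]$ and $A=\mathbf E[\phi_0(\phi_0-\rho\phi_0')^\top]$ are nonsingular, then these iterates are a.s. bounded.*

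**Proof.** With $q=\mathbf E[r_0\phi_0]$, the mean fields are
$$h(x,y)=q-Ay-Cx,\qquad g(x,y)=q-Ay-(C-A^\top)x.$$
They are affine and the samples are bounded and independent, so A1 and A2 hold. Since $C$ is positive definite, A4 holds with $\lambda_\infty(y)=-C^{-1}Ay$. Then $g_\infty(y)=-A^\top C^{-1}Ay$, and $A^\top C^{-1}A$ is positive definite, so A5 holds. Apply Theorem 5. ∎

## 7. Conclusions

We have proved the stability criterion of Lakshminarayanan and Bhatnagar under its original assumptions. The only outside results used are the convergence of $L^2$-bounded martingales, Kronecker's lemma, the Arzelà–Ascoli theorem and continuous dependence for Lipschitz ODEs. Measuring against the running maximum makes the problem deterministic, and looking backward in time lets the same two lemmas settle both timescales.

## References

Benaïm, M. (1996). A dynamical system approach to stochastic approximations. *SIAM Journal on Control and Optimization, 34*(2), 437–472.

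Borkar, V. S. (1997). Stochastic approximation with two time scales. *Systems & Control Letters, 29*(5), 291–294.

Borkar, V. S. (2008). *Stochastic approximation: a dynamical systems viewpoint*. Cambridge University Press.

Borkar, V. S., & Meyn, S. P. (2000). The ODE method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization, 38*(2), 447–469.

Deb, R., Ganesh, S., & Bhatnagar, S. (2021). Multi timescale stochastic approximation: stability and convergence. arXiv:2112.03515.

Gidas, B., & Spruck, J. (1981). A priori bounds for positive solutions of nonlinear elliptic equations. *Communications in Partial Differential Equations, 6*(8), 883–901.

Kushner, H. J., & Clark, D. S. (1978). *Stochastic approximation methods for constrained and unconstrained systems*. Springer.

Lakshminarayanan, C., & Bhatnagar, S. (2017). A stability criterion for two timescale stochastic approximation schemes. *Automatica, 79*, 108–114.

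Mahadevan, V., Chen, C., Liu, S. D., & Zhang, S. (2026). Convergence of two-timescale Markovian stochastic approximations with applications in reinforcement learning. In *International Conference on Machine Learning*. arXiv:2605.31172.

Redder, A., Ramaswamy, A., & Karl, H. (2023). Stability and convergence of distributed stochastic approximations with large unbounded stochastic information delays. arXiv:2305.07091.

Sutton, R. S., Maei, H. R., Precup, D., Bhatnagar, S., Silver, D., Szepesvári, C., & Wiewiora, E. (2009). Fast gradient-descent methods for temporal-difference learning with linear function approximation. In *International Conference on Machine Learning* (pp. 993–1000).

Tsitsiklis, J. N. (1994). Asynchronous stochastic approximation and Q-learning. *Machine Learning, 16*, 185–202.

Vidyasagar, M. (2026). Convergence of two time-scale stochastic approximation: a martingale approach. arXiv:2603.14481.

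Williams, D. (1991). *Probability with martingales*. Cambridge University Press.
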